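# Updating Norm-Ordered Cover Trees for k-Maximum Inner-Product Search: The Price of the Long Root

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LRUS-CoverTree organizes vectors by direction and keeps long vectors above short ones. This paper asks whether such a tree can be updated instead of rebuilt. In its original form it cannot: already in the plane, one deletion and one insertion can force $\Omega(n)$ parent changes. We therefore let the covering radius exceed the packing radius by a factor $c$. For nested norm-ordered cover trees with $h$ levels, on data of bounded doubling dimension, there is a sharp threshold at $c=2$. Below it, updates can require $\Omega(n)$ changes on average although $h=O(\log n)$. From $c=2$ on, $O(h)$ distance computations suffice in the worst case, and $\Omega(h)$ changes can be necessary for every fixed $c$. In arbitrary dimension and for any fixed $c>2+\sqrt2$, one level can be maintained under oblivious updates with $\exp(O((\log\log n)^3))$ expected amortized membership changes. For insertions only, $c>1+\sqrt2$ allows $2^{O(\sqrt{\log n})}$ amortized changes deterministically. The last two bounds count changes and are not bounds on running time.**

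***Index Terms*—k-Maximum Inner-Product Search, Cover Tree, Dynamic index, Recourse, Quasi-kernel.**

## I. Introduction

In k-Maximum Inner-Product Search (k-MIPS), a set $P\subset\mathbb R^d$ of $n$ vectors is indexed so that the $k$ vectors having the largest inner product with a query can be found quickly. The problem arises in recommendation and in retrieval for language models, where the indexed set changes constantly.

Tree indexes for k-MIPS [1], [2] prune subtrees by upper bounds on the inner product. The LRUS-CoverTree of Ma, Li and Zhang [3] obtains its bounds from two requirements. Directions are covered and packed as in a cover tree, and each node is at least as long as its descendants. The second is called the *Long Root* invariant. No update procedure is given in [3], which relies on fast reconstruction when the data change.

Cover trees and heaps are both easy to update, so one might expect the same of their combination. However, a new long vector evicts the shorter nodes near it. The points they covered need new representatives, and these evict further nodes. We study when this chain reaction is unavoidable. The deciding parameter is the *slack* $c$, the ratio of the covering radius to the packing radius, which equals 1 in [3].

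This paper proves four results.

1. The LRUS-CoverTree is rigid. With root scale at most 1, as in the construction of [3], two updates can force $\Omega(n)$ parent changes in the plane, whichever valid trees are chosen (Theorem 1).

2. For nested cover trees with the Long Root invariant and $h$ levels, the threshold in bounded doubling dimension is exactly $c=2$. Smaller slack can force $\Omega(n)$ changes per update. Slack 2 allows deterministic updates with $O(h)$ distance computations, and no fixed slack avoids $\Omega(h)$ changes (Theorems 2 and 3).

3. Constant slack stops the chain reaction in every dimension. One level can be maintained with $n^{o(1)}$ amortized membership changes, deterministically under insertions if $c>1+\sqrt2$, and in expectation under oblivious insertions and deletions if $c>2+\sqrt2$ (Theorems 4 and 5).

4. Consequently, for a constant minimum scale and any dimension, an LRUS-CoverTree with its sibling separation divided by 7 can be maintained under oblivious updates so that only $n^{o(1)}$ points change level per update, amortized and in expectation (Corollary 1).

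Section II discusses earlier work and Section III fixes the definitions. Section IV proves rigidity, Section V establishes the threshold, and Section VI treats arbitrary dimension. Section VII lists what remains open.

## II. Related Works

Hierarchies of nets support fast updates in low doubling dimension. Examples are navigating nets [4], cover trees [5], the structure of Cole and Gottlieb [6], and augmented cover trees [7]. Gaps in the original analysis of cover trees are discussed in [8]. These structures choose their representatives freely, so a new point that is already covered need not displace anything. The Long Root invariant removes this freedom.

Priority search trees [9] combine a heap with a spatial partition and are easy to update. They do not keep siblings apart, since the top points of two adjacent cells may be arbitrarily close.

With slack 1, the children of an LRUS-CoverTree node form a greedy maximal independent set in order of norm. For a uniformly random order, an update changes $O(1)$ members of such a set in expectation [10]. Here the order is dictated by the data, and we know of no earlier sublinear bound for separated nets that must respect a prescribed order.

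Several of our tools are borrowed. Lemma 2 is the argument by which Chvátal and Lovász [11] showed that every digraph has a quasi-kernel. Theorem 4 uses the grouping of Bentley and Saxe [12]. Lemma 5 is a simple instance of the method of Bhattacharya, Buchbinder, Levin and Saranurak [13] for following packing and covering constraints. Lemma 7 adapts Luby's algorithm [14] and the shattering analysis of [15] to norm order. The merging of color classes in Theorem 5(b) follows [16].

TABLE I: List of symbols

| notation | explanation |
|---|---|
| $D(p,p')$ | Euclidean distance between the directions of $p$ and $p'$ |
| $r$, $c$ | packing radius and slack |
| $\delta$, $h$ | minimum scale, and $h=2-\delta$ |
| $\lambda$ | doubling dimension of the directions |
| $\alpha$, $K$ | constants of Fact 2 |

## III. Preliminaries

**Points and distances.** All vectors are nonzero, and the distance between two points always means the distance $D$ between their directions. Ties in norm are broken by a fixed rule, so "longer" is a total order. Logarithms have base 2.

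**LRUS-CoverTree.** Each node has an integer scale, smaller than that of its parent. We use the following invariants of [3].

1. *Unique Representation.* Distinct nodes hold distinct points.
2. *Long Root.* A node is longer than its descendants.
3. *Covering.* The descendants of a node of scale $i$ lie within $2^i$ of it.
4. *Sibling Packing.* Its children are more than $2^{i-1}$ apart.

Of the fifth invariant in [3] we keep only this part: a point that is not a node is stored at a longer node within distance $2^\delta$, where $\delta\le0$. The root has scale at most 1, as in the construction of [3]. Without such a cap, a path sorted by norm would be a valid tree.

**Long Root nets.** Given $r>0$, two distinct points are *neighbors* if their distance is at most $r$. Independent sets, hops and components refer to this graph. A set $A$ *$c$-covers* $P$ if every $p\in P$ is in $A$ or within $cr$ of a longer point of $A$.

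**Definition 1.** *An $(r,c)$-net of $P$ is an independent subset of $P$ that $c$-covers $P$.*

**Lemma 1.** *Every finite set has exactly one $(r,1)$-net, called its greedy net.*

*Proof.* The two conditions say that a point belongs to the net exactly when none of its longer neighbors does. This determines the net in order of decreasing norm. □

In particular, the children of a node of scale $i$ form the greedy net of its descendants for $r=2^{i-1}$.

**Updates.** An update inserts or deletes one point, and update sequences start from the empty set. The *recourse* is the number of times a point enters or leaves the maintained set. A sequence is *oblivious* if it does not depend on the random choices of the algorithm.

**The reverse pass.** A *layering* is a sequence of disjoint independent sets $A_1,\dots,A_T$ in which no point has a longer neighbor in an earlier layer. Its *reverse pass* computes, for $t=T,\dots,1$,
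$$S_t=\{v\in A_t:\ v\text{ has no longer neighbor in }S_{t+1}\cup\dots\cup S_T\},$$
and returns $S=\bigcup_t S_t$.

**Lemma 2.** *If the union $A\subseteq P$ of a layering $c$-covers $P$, then $S$ is an $(r,c+1)$-net of $P$.*

*Proof.* Suppose $u,v\in S$ are neighbors and $u$ is longer. Their layers differ. The layer of $u$ is not earlier, by the definition of a layering, and it is not later, by the definition of $S_t$. So $S$ is independent. Every point of $A\setminus S$ has a longer neighbor in $S$, and the triangle inequality gives the covering property. □

**Packing.** A set has doubling dimension at most $\lambda$, a positive integer, if each of its balls can be covered by $2^\lambda$ balls of half the radius. Directions in $\mathbb R^d$ have $\lambda=O(d)$. Halving $t+1$ times gives the first fact.

**Fact 1.** *A ball of radius $2^t\rho$ contains at most $2^{\lambda(t+1)}$ points that are pairwise more than $\rho$ apart.*

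**Fact 2.** *Let $\alpha>\sqrt2$. In any dimension, a Euclidean ball of radius $r$ contains at most $K=\alpha^2/(\alpha^2-2)$ points that are pairwise more than $\alpha r$ apart.*

Indeed, for $s$ such points the sum of squared pairwise distances is at least $\binom s2\alpha^2r^2$ and at most $s^2r^2$.

## IV. The Rigidity of the LRUS-CoverTree

The invariants leave some freedom, since the scale of a node need not be the smallest possible. This freedom does not help.

**Theorem 1.** *(a) Let $\delta=-\infty$. For infinitely many $n$ there are $n$-point sets $P,P'\subset\mathbb R^2$, differing by one deletion and one insertion, such that any LRUS-CoverTrees of $P$ and $P'$ give different parents to at least $n/128$ common points.*

*(b) Let $\delta\le0$ and $d\ge n$. There is an $n$-point set for which inserting or deleting one point forces $n-2$ points to leave or join the children of the root.*

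*Proof.* (a) Let $L\ge6$, $\theta=2^{-2L}$ and $b=2^L+2$. For $1\le j\le b$, the point named $j$ has its direction at angle $j\theta$. For $1-L\le i\le1$, place $u_i$ on the half circle that precedes $b$, at distance $2^i$ from $b$. All the $u_i$ precede point 1. Norms decrease along the half circle toward $b$. The set $P$ omits $b$, and $P'$ omits 1. Both have $n\le2^{L+1}$ points.

For $1\le j\le b$ we have $(j-1)\theta<2\sin(j\theta/2)\le j\theta$. Hence, for integers $a\ge0$, two numbered points are within $2^a\theta$ exactly when their numbers differ by at most $2^a$. Say that a node of scale $a-2L$ has *order* $a$.

The root is $u_1$. All points after $u_i$ are within $2^i$ of it, and the last of them is farther than $2^{i-1}$. By induction and Lemma 1, each $u_i$ has scale exactly $i$ and a single child. The first numbered point therefore has $2^L$ descendants and order exactly $L$.

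Suppose that a node $x$ has order $a\ge5$, and that its descendants are the next $2^a-e$ points, where $0\le e\le2^{a-3}$. By Lemma 1 its children are $x+1$ and $x+2+2^{a-1}$. Every other descendant is within $2^{a-1}\theta$ of only one longer child. So the descendants of the two children are the next $2^{a-1}$ and the next $2^{a-1}-(e+2)$ points, respectively. Both numbers exceed $2^{a-2}$, and both children have order exactly $a-1$. Thus moving to the first child resets $e$ to 0, and moving to the second adds 2.

Consider the $2^{L-5}$ words of length $L-5$ over {first, second}. Call a word *good* if, for each $5\le a\le L$, its prefix of length $L-a$ ends in at most $2^{a-4}$ consecutive letters "second". The fraction of words that are not good is at most
$$\sum_{a\ge5}2^{-2^{a-4}-1}<\tfrac12 .$$
The previous paragraph applies at every node along a good word. So the word leads to a node $x$ of order 5 in every tree of $P$, and to $x+1$ in every tree of $P'$.

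Let $z=x+18$ be the second child of $x$. In the tree of $P$, the parent of $z+1$ is $z$. In the tree of $P'$, it is $x+1\ne z$. There are at least $2^{L-6}\ge n/128$ such points $z+1$.

(b) Take orthonormal vectors $e_0,\dots,e_{n-2}$. The longest point has direction $-e_0$, and the second longest, the hub, has direction $e_0$. The others have directions $\cos50^\circ\,e_0+\sin50^\circ\,e_j$ for $j\ge1$. They are more than 1 away from the root and from each other, and less than 1 away from the hub. The root must have scale 1. Without the hub, all of them are children of the root. When the hub is present it is a child of the root, and Sibling Packing excludes all the others. □

Alternating between the two sets shows that both bounds also hold in the amortized sense, even if the updates are known in advance.

## V. The Long Root Cover Tree with Slack

### A. The idea behind the slack

Lemma 1 makes membership depend on arbitrarily long chains of increasing norm. Lemma 2 allows the points to be examined in a different order, at the cost of doubling the covering radius. If that order comes from a coloring with few colors, all chains of dependence are short.

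A second issue is that changes could multiply from level to level. We avoid this by nesting the levels as in the classical cover tree, so that a point may be its own child. The changes at each level then stay within a bounded number of packing radii of the updated point.

### B. The structure of the tree

In this section all directions come from a set of doubling dimension at most $\lambda$. The integer $\delta\le0$ is chosen so that points present at the same time are more than $2^{\delta-1}$ apart.

**Definition 2.** *A nested Long Root cover tree with slack $c$ is a sequence $P=C_{\delta-1}\supseteq C_\delta\supseteq\dots\supseteq C_1$ in which $C_i$ is a $(2^i,c)$-net of $C_{i-1}$. The parent of $p\in C_{i-1}$ is $p$ itself if $p\in C_i$, and otherwise a longer point of $C_i$ within $c2^i$.*

For $c=1$ this is the cover tree of [5] with the Long Root invariant added. A descendant $x$ of $p\in C_i$ is no longer than $p$ and is at distance less than $c2^{i+1}$ from it. Hence every unit query $q$ satisfies
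$$\langle q,x\rangle\le\max\{0,\ \langle q,p\rangle+c2^{i+1}\|p\|\}.$$
The tree therefore supports branch-and-bound k-MIPS in the manner of [3]. Its recourse is the total recourse of the sets $C_i$.

**Theorem 2.** *The following hold in $\mathbb R^2$ for every algorithm, even one that knows the updates in advance.*

*(a) Let $1\le c<2$ and let $|\delta|$ be sufficiently large. Some sequence of $n=2^{|\delta|}$ insertions has recourse at least $n/2$ per update in the set $C_\delta$ alone.*

*(b) For any $c\ge1$, there is a set for which every insertion or deletion of a certain point has recourse at least $\lfloor|\delta|/\lceil\log 4c\rceil\rfloor$.*

*Proof.* (a) Let $r=2^\delta$. Insert points of increasing norm along the circle, with consecutive ones at distance $r$. They fit in a half circle. Points that are not consecutive are at distance at least $2r\sqrt{1-r^2/4}>cr$. Every $(r,c)$-net is therefore the greedy net, which consists of every second point counted from the newest. Each insertion changes the membership of every point.

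(b) Let $a=\lceil\log4c\rceil$ and fix a point $z$. For $1\le j\le|\delta|/a$, place $p_j$ at distance $2^{-aj}$ from $z$. Norms decrease with $j$, and $z$ is the longest point. Put $i=-aj$.

If $z$ is absent, every point longer than $p_j$ is at distance at least $2^{i+a}-2^i\ge c2^{i+1}$ from it. So $p_j$ is its own ancestor in $C_i$. If $z$ is present, then $z\in C_i$, and independence gives $p_j\notin C_i$. □

### C. The update of the tree

Let $\chi=4^\lambda$. At level $i$, join two points of $C_{i-1}$ if they are within $2^i$. By Fact 1 each point has fewer than $\chi$ neighbors. A point entering $C_{i-1}$ receives a color in $\{1,\dots,\chi\}$ that none of its neighbors has, and keeps it until it leaves $C_{i-1}$.

For $t=1,\dots,\chi$, let $A_t$ consist of the points of color $t$ with no longer neighbor in $A_1\cup\dots\cup A_{t-1}$. This is a layering that 1-covers $C_{i-1}$. We define $C_i$ to be the result of its reverse pass. By Lemma 2, the tree has slack 2.

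**Lemma 3** (Locality). *When $x$ is inserted or deleted, every point that enters or leaves $C_i$ is within $4\chi2^i$ of $x$.*

*Proof.* Membership in $A_t$ is determined by the colored points within $t-1$ hops. Membership in $C_i$ is determined by the layers within $\chi-1$ hops. So the status of a point depends only on the colored points of $C_{i-1}$ within distance $2\chi2^i$ of it. The set $C_{\delta-1}$ changes only at $x$, and points that stay in a level keep their colors. By induction, the changes of $C_i$ lie within $4\chi2^{i-1}+2\chi2^i=4\chi2^i$ of $x$. □

**Algorithm 1:** Insertion or deletion of $x$

1. Set $Q_1=C_1$. For $i=1,0,\dots,\delta$, let $Q_{i-1}$ be the children of points of $Q_i$ that lie within $16\chi2^{i-1}$ of $x$.
2. Insert $x$ into, or delete it from, both $C_{\delta-1}$ and $Q_{\delta-1}$.
3. For $i=\delta,\dots,1$:
   - color the new points of $C_{i-1}$;
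   - using $Q_{i-1}$, recompute $C_i$ within distance $4\chi2^i$ of $x$, and update $Q_i$;
   - choose parents again for the points of $C_{i-1}$ within $(4\chi+2)2^i$ of $x$.

**Theorem 3.** *Algorithm 1 maintains a nested Long Root cover tree with slack 2. Its worst-case recourse is $2^{O(\lambda^2)}h$ and its worst-case time is $2^{O(\lambda^2)}hd$. It uses $O(nh)$ words besides the vectors.*

*Proof.* If a point of $C_{i-1}$ is within $16\chi2^{i-1}$ of $x$, then its parent is within $16\chi2^{i-1}+2^{i+1}\le16\chi2^i$. So $Q_i$ consists of all points of $C_i$ within $16\chi2^i$ of $x$, and Step 3 preserves this property.

By Lemma 3, Step 3 recomputes every membership that can change. This requires the points of $C_{i-1}$ within $6\chi2^i$ of $x$, which lie in $Q_{i-1}$. A parent pointer needs repair only if the status of the point or of its parent has changed. Such a point is within $(4\chi+2)2^i$ of $x$, and its possible parents lie in $Q_i$.

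By Fact 1, $|Q_i|\le(32\chi)^\lambda=2^{O(\lambda^2)}$, and a point has at most $8^\lambda$ children at each level. Exhaustive search within these sets gives the stated bounds. □

A tree with slack 2 is also valid for every larger slack. For fixed $\lambda$ and fixed $c\ge2$, Theorems 2(b) and 3 therefore show that the optimal recourse is $\Theta(h)$.

## VI. Updates in Arbitrary Dimension

The experiments of [3] use a hundred or more dimensions and mostly very few levels, and Theorem 3 need not be useful there. We now maintain a single $(r,c)$-net with no assumption on the point set. Fix $\alpha>\sqrt2$ and $K$ as in Fact 2. Hidden constants depend only on $\alpha$. An upper bound $n\ge16$ on the number of points present is assumed to be known.

For single nets, only Fact 2 and the triangle inequality are used. Theorems 4 and 5 thus hold in every metric space with $\alpha=2$ and $K=1$.

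### A. Insertions

**Theorem 4.** *Under insertions, an $(r,1+\alpha)$-net can be maintained deterministically with amortized recourse $2^{O(\sqrt{\log n})}$.*

*Proof.* Let $B=2^{\lceil\sqrt{\log n}\rceil}$, and let $T=O(\sqrt{\log n})$ satisfy $B^T>n$. Write the current number of points as $\sum_{s=1}^T t_sB^{T-s}$ in base $B$. Split the points, from oldest to newest, into groups $G_s$ of sizes $t_sB^{T-s}$.

Let $A_s$ be the greedy net, for radius $\alpha r$, of those points of $G_s$ that have no longer neighbor in $A_1\cup\dots\cup A_{s-1}$. This is a layering that $\alpha$-covers $P$. We output its reverse pass, which is valid by Lemma 2.

An insertion enlarges one group $G_s$, empties the later groups, and leaves the earlier layers unchanged. This causes $O(B^{T-s+1})$ changes to the layers, and it happens at most once in every $B^{T-s}$ insertions. The layers thus have amortized recourse $O(BT)$.

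Let $a_s$ and $z_s$ count the changes to $A_s$ and $S_s$ in one update. A point that stays in $A_s$ can change its status only if a neighbor enters or leaves a later $S_t$. By Fact 2, any point has at most $K$ neighbors in $A_s$. Hence $z_s\le a_s+K\sum_{t>s}z_t$, which gives $\sum z_s\le(1+K)^T\sum a_s$. The amortized recourse is $O(BT(1+K)^T)$. □

### B. Insertions and deletions

Deleting one representative may uncover many points, so the preceding argument does not extend. Instead we first maintain a covering set $Y$ of small degree, and then extract a net from it.

Divide the updates into phases of $n$. Each phase discards the structure and begins by inserting the current points again. This changes amortized bounds by a constant factor. It suffices to analyze one phase of $m\le N$ operations, where $N$ is a power of two with $2n\le N<4n$. Put $M=K(1+\log N)$.

We first show what is possible when the future is known.

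**Lemma 4** (Offline cover). *There are sets $Z_1,\dots,Z_m$ such that $Z_t$ is a subset of the points present at time $t$, $\alpha$-covers them, and has at most $M$ points in every ball of radius $r$. Points enter these sets at most $2m\log N$ times in total.*

*Proof.* Split the lifetime of each point into at most $2\log N$ dyadic intervals of $\{1,\dots,N\}$. For each dyadic interval $I$, take the greedy net, for radius $\alpha r$, of the points that have $I$ as a piece. Let $Z_t$ be the union of these nets over the $1+\log N$ intervals that contain $t$. Every present point has a piece containing $t$, so it is covered. Fact 2 gives the bound $M$. A point enters at most once for each of its pieces. □

The algorithm never sees the sets $Z_t$, which serve only in its analysis. For a present point $v$, let $U(v)$ consist of $v$ and the longer present points within $\alpha r$. Let $B(v)$ consist of the present points within $r$ of $v$. Each present point has a weight $w_u$, absent points have weight 0, and $w(X)$ is the total weight of a set $X$.

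**Algorithm 2:** Reweighting after an update

1. Give an inserted point the weight $1/N$.
2. Apply the following rules until neither is applicable.
   - If $w(U(v))<1$ for some $v$, double all weights in $U(v)$.
   - If $w(B(v))>4M+3$ for some $v$, halve all weights in $B(v)$ that exceed $1/N$.

**Lemma 5** (Weight movement). *Algorithm 2 terminates, and the total absolute change of the weights in a phase is $O(m\log^2N)$.*

*Proof.* The weights of present points are powers of two in $[1/N,1]$. At time $t$, define
$$\Phi=\sum_u w_u+2\sum_{u\in Z_t}\log\frac1{w_u}\ \ge 0 .$$

A doubling raises the first term by less than 1. It lowers the second by at least 2, because $U(v)$ meets $Z_t$.

For a halving, note that the points of weight $1/N$ have total weight at most 1. The first term therefore falls by at least $(w(B(v))-1)/2>2M+1$. The second rises by at most $2M$.

Each rule thus lowers $\Phi$ by at least 1. The potential rises only by $1/N$ at an insertion, and by at most $2\log N$ when a point enters $Z_t$. By Lemma 4 the rules are applied $O(m\log^2N)$ times. Each doubling adds weight less than 1, and the total decrease of the weights is at most their total increase. □

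Let $\beta=4\ln N$ and $\Delta=\lceil6\beta(4M+3)\rceil=O(\log^2N)$. Each inserted point draws $\xi_u$ uniformly from $[0,1]$. After reweighting, let $Y$ be the set of present points with $\xi_u\le\beta w_u$.

**Lemma 6** (Sparse cover). *For an oblivious sequence, the expected recourse of $Y$ is $O(m\log^3N)$. With probability at least $1-2N^{-2}$, throughout the phase $Y$ $\alpha$-covers $P$ and $|Y\cap B(v)|\le\Delta$ for every present $v$.*

*Proof.* The weights do not depend on the $\xi_u$. A weight change of size $\eta$ changes the membership of a point with probability at most $\beta\eta$, so Lemma 5 gives the recourse.

Fix a time and a point $v$. The set $Y$ misses $U(v)$ with probability at most $e^{-\beta}=N^{-4}$. The mean of $|Y\cap B(v)|$ is at most $\Delta/6$, so by the Chernoff bound it exceeds $\Delta$ with probability at most $2^{-\Delta}\le N^{-4}$. There are at most $N^2$ choices of the time and of $v$. □

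Applying Section V to $Y$ would use $\Delta$ layers, and the region that one change can reach might then contain all the points. The next procedure uses only $O(\log^2\Delta)$ layers.

Let $J=\lceil\log\Delta\rceil$, and let $R$ be the least integer with $0.9^R\le1/(8\Delta^5)$. Put $T=(J+1)R$. Each point has its own random choices for all $T$ rounds, which are drawn once and reused. For an active point $v$, let $W(v)$ consist of $v$ and its longer active neighbors.

**Algorithm 3:** A stable net of $Y$

1. Make all points of $Y$ active.
2. For $j=J,J-1,\dots,0$:
   - Perform $R$ rounds. In each round, mark every active point with probability $2^{-j-1}$. The marked points with no marked longer neighbor form the next layer. Deactivate these points and their shorter neighbors.
   - After these rounds, simultaneously *defer* and deactivate every active $v$ with $|W(v)|>2^{j-1}$.
3. Let $F$ be the set of deferred points with no longer neighbor in any layer. The greedy net of $F$ is layer $T+1$.
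4. Return the reverse pass.

**Lemma 7** (Stability). *Algorithm 3 returns an $(r,2)$-net of $Y$. Suppose that $Y'=Y\cup\{y\}$ and that every point of $Y'$ has fewer than $\Delta$ neighbors in $Y'$. Then the outputs for $Y$ and $Y'$ differ in at most $3\Delta^{4T+6}=\exp(O(\log^3\Delta))$ points in expectation.*

*Proof.* Every layer is independent, and a point with a longer neighbor in an earlier layer is never selected. No point is active after stage 0. The layers therefore form a layering that 1-covers $Y$, and Lemma 2 applies.

*Deferral is unlikely.* During stage $j$, every active point satisfies $|W(v)|\le2^j$. Call a round a *trial* for $v$ if $v$ is active and $|W(v)|>2^{j-1}$ at its start. In a trial, some point of $W(v)$ is marked with probability at least $1-e^{-1/4}>1/5$. Condition on $u$ being the longest marked point of $W(v)$. Each longer active neighbor of $u$ is then marked with probability at most $2^{-j-1}$, so $u$ is selected with probability at least $1/2$. Thus $v$ survives a trial with probability at most $0.9$, whatever happened in earlier rounds.

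Given the earlier rounds, survival depends only on the marks within two hops of $v$. Let $X$ be a set of points that are pairwise at least five hops apart. Their trials in one round are conditionally independent. Consider the quantity that equals $0.9^{-\ell}$ after they have survived $\ell$ trials in total, and becomes 0 when one of them is deactivated in a trial. It is a nonnegative supermartingale starting at 1. A deferred point has survived at least $R$ trials, since $W(v)$ only shrinks. Hence
$$\Pr[\text{all points of }X\text{ are deferred}]\le(8\Delta^5)^{-|X|}.$$

*Deferred components are small.* Suppose the component of $v$ among the deferred points has more than $(s-1)\Delta^4$ points. Start with $X=\{v\}$. While $|X|<s$, some point of the component is more than four hops from $X$, where hops are measured in the whole graph. By connectivity, one of its points is exactly five hops away, and we add it to $X$.

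The final set is described by a plane tree on $s$ vertices with at most $\Delta^5$ choices for each edge. There are at most $(4\Delta^5)^{s-1}$ such descriptions, so the event has probability at most $2^{-s}$. Summing over $s\ge1$, the expected size of the component is at most $\Delta^4$.

*One change stays local.* Measure hops in $Y'$. A round, together with a possible deferral step, spreads a difference by at most three hops. So the first $T$ layers and the set $F$ differ only within $3T+1$ hops of $y$.

The greedy net is computed separately on each component of $F$. A component with no point within $3T+2$ hops of $y$ is the same in both runs. The expected number of points whose layer differs is therefore at most
$$\Delta^{3T+2}(1+2\Delta^4)\le3\Delta^{3T+6}.$$
The reverse pass spreads these differences by at most $T$ further hops. □

**Theorem 5.** *Under oblivious insertions and deletions, in any dimension, one can maintain*

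*(a) an $(r,2+\alpha)$-net with expected amortized recourse $\exp(O((\log\log n)^3))$;*

*(b) an $(r,O(\log\log n))$-net with expected amortized recourse $O(\log^5n)$.*

*The net is always valid, and the amortized update time is polynomial in $n$ and $d$.*

*Proof.* Maintain $Y$. If a guarantee of Lemma 6 fails, use the greedy net of $P$ for the rest of the phase. This costs at most $2N^{-2}\cdot mN$ in expectation. Otherwise, pass from each $Y$ to the next by deleting points first and inserting afterwards, so that the degree bound holds at every step.

(a) Output the result of Algorithm 3. It 2-covers $Y$, which $\alpha$-covers $P$. The random choices of Algorithm 3 are independent of $Y$, so the bounds of Lemmas 6 and 7 multiply. Finally, $\log\Delta=O(\log\log n)$.

(b) Maintain $Y$ with $2Jr$ in place of $r$. This does not affect $\Delta$ or $J$. Color each arriving point of $Y$ with one of $\Delta$ colors, so that points within distance $r$ get different colors. Merge the color classes along a binary tree of depth $J$. To merge two independent sets $I$ and $I'$, apply the reverse pass to two layers: first $I$, and then the points of $I'$ with no longer neighbor in $I$.

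By Lemma 2, the merged set is independent and 2-covers $I\cup I'$. The final set is thus an $(r,2J+2J\alpha)$-net of $P$. Each merge spreads a change by at most $2r$. A change at $y$ therefore affects only points of $Y$ within $2Jr$ of $y$, and there are at most $\Delta$ of them. The amortized recourse is $O(\Delta\log^3N)$. □

### C. Back to the LRUS-CoverTree

In high dimension a node can have $n-1$ children, as happens for orthonormal directions, and deleting it changes all their parent pointers. We therefore count the points that change *level*. The level of a node is its depth, and the points that are not nodes form one further level. By Theorem 1(b), the original invariants can force $\Omega(n)$ such changes.

**Corollary 1.** *Let $\delta\le0$ be finite, and replace the distance $2^{i-1}$ in Sibling Packing by $2^{i-1}/7$. In any dimension, the resulting tree can be maintained under oblivious updates with $\exp(O((1+|\delta|)(\log\log n)^3))$ expected amortized level changes.*

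*Proof.* The longest point is the root and has scale 1. For $i=0,-1,\dots,\delta$, maintain a $(2^i/7,\,7/2)$-net $S_i$ of the points not used at higher levels, by Theorem 5(a) with $\alpha=3/2$. The points of $S_i$ are the nodes of scale $i$.

Attach $S_0$ to the root. Attach each point of $S_{i-1}$ to a longer point of $S_i$ within $2^{i-1}$. Store each remaining point at a longer point of $S_\delta$ within $2^{\delta-1}$. The descendants of a node of $S_i$ are within $\sum_{j\le i}2^{j-1}=2^i$ of it, so all the required invariants hold.

An update changes the input of $S_0$ in at most one point. The input of each later net changes only when the input or output of the preceding net does. It is also independent of the random choices made for that later net. Applying Theorem 5(a) $1+|\delta|$ times proves the bound. □

## VII. Conclusion

The Long Root invariant makes the LRUS-CoverTree rigid, and a constant gap between the covering and packing radii is the remedy studied here. For nested trees in bounded doubling dimension the required gap is exactly 2, and the optimal recourse is then proportional to the number of levels. In arbitrary dimension, a constant gap reduces the amortized recourse of one level from linear to $n^{o(1)}$.

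Three questions remain open. First, in unbounded dimension the threshold is located only between 2 and $1+\sqrt2$ for insertions, and between 2 and $2+\sqrt2$ for oblivious insertions and deletions. Second, Theorem 5 gives neither polylogarithmic recourse at constant slack nor sublinear update time. Third, Corollary 1 is useful only for shallow trees. We do not know whether a tree of logarithmic height with Unique Representation and constant slack admits polylogarithmic recourse.
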